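# Exact tail probabilities for bounded functionals of linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known deviation bounds for bounded functions of a heavy-tailed linear process contain the term $n/z^{q\beta}$, which is attained by indicators of half-lines. We ask what the tail is for a given function. In the short-range dependent case we obtain an asymptotic formula and show that $n/z^{q\beta}$ is one of five principal polynomial orders. Of the others, one does not depend on the sample size, one does not depend on the size of the deviation, and one comes from two interacting large innovations. Three large innovations are never needed. We also characterize the functions whose upper tail is sub-Gaussian, and give exact asymptotics under long-range dependence. Applications concern kernel density estimation and empirical risk minimization.

**Keywords:** large deviation, heavy tail, multiple big jumps, sub-Gaussian inequality, MA(∞)

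## 1. Introduction

Deviation bounds for dependent, heavy-tailed observations usually have a polynomial term in addition to a Gaussian one. This paper studies the true size of that term for
$$X_i=\epsilon_i+\sum_{k\ge1}a_k\epsilon_{i-k},\qquad S_n=\sum_{i=1}^n[g(X_i)-\mathbb Eg(X_i)],\tag{1}$$
where the $\epsilon_j$ are i.i.d., the series converges almost surely, and $g$ is bounded.

Suppose for the moment that $a_k=k^{-\beta}$ with $\beta>1$, and that both tails of $\epsilon_0$ are asymptotically proportional to $x^{-q}$ with $q\beta>2$. A large innovation $y$, which we call a *shock*, displaces about $|y|^{1/\beta}$ later observations. Under a $q$th moment condition, Chen and Wu (2018) proved a bound of order $n/z^{q\beta}$ for deviations of size $z$, uniformly over classes of functions. For the indicator of a half-line they also found the exact asymptotics. The constant in their Theorem 14 is built from
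$$h(w)=\mathbb Eg(X_0+w)-\mathbb Eg(X_0),\qquad L_\pm=\int_0^\infty h(\pm s^{-\beta})\,ds.\tag{2}$$
A shock $y$ inside the sample adds about $L_{\operatorname{sgn}y}|y|^{1/\beta}$ to $S_n$.

For the indicator of a half-line, one of $L_\pm$ is positive. For many other functions, such as the indicator of a histogram cell near the mode, both are negative. A typical shock then lowers the sum, whatever its sign. *How does a large value of $S_n$ arise in this case, and how likely is it?*

The answer is determined by the shape of $h$. The principal possibilities are as follows.

| Cause of the deviation | Order of $\mathbb P(S_n>z)$ |
|---|---|
| one shock inside the sample | $nz^{-q\beta}$ |
| one shock near an end of the sample | $z^{1-q\beta}$ |
| one distant shock, acting linearly | $n^{1+(1-\beta)q}z^{-q}$ |
| two interacting shocks | $nz^{1-2q\beta}$ |
| one shock that displaces the whole sample | $n^{1-q\beta}$ |

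Theorem 3 gives a single formula that includes the borderline cases, and Theorem 4 gives the exact constants. The polynomial behaviour ends at $z=n\sup h$. Beyond that point a sub-Gaussian inequality holds (Theorem 2). Conversely, if $\sup h>0$, a single shock always produces the deviation with probability of order at least $n^{1-q\beta}$. Three interacting shocks are rarer than this, so they never contribute.

Exact large deviations for heavy-tailed sums are surveyed by Nagaev (1979). For linear processes, see Mikosch and Samorodnitsky (2000), Peligrad et al. (2014) and Wang and Samorodnitsky (2026). Hult and Samorodnitsky (2010) and Mikosch and Wintenberger (2016) treat more general stationary sequences. The polynomial asymptotics in these papers come from the magnitude of the observations, whereas a bounded function responds to the duration of a displacement. The integrals $L_\pm$ also govern the stable limit theorems of Surgailis (2002) and Liu, Xiong and Xu (2023). For geometrically decaying coefficients, Liu and Zhang (2021) obtain a Bernstein inequality. The closest result to ours that we know is Theorem 14 of Chen and Wu (2018), which belongs to the first row of the table.

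Two of the phenomena have precedents in other models. Deviations that require several jumps are studied for random walks by Rhee, Blanchet and Zwart (2019). A change from polynomial to exponential decay, depending on the observable and the level, occurs for intermittent maps (Pollicott and Sharp, 2009).

Our proofs use Fuk–Nagaev truncation, and they smooth $g$ by conditioning on the past, as in Chen and Wu (2018). That paper approximates $S_n$ by a sum of independent terms, which loses the interaction between shocks. We instead keep all the shocks together inside $h$. The resulting approximation fails with probability smaller than any power of $n$.

Section 2 states the main results. Sections 3 and 4 give the applications, and Section 5 contains the proofs. Limits are taken as $n\to\infty$, with $z=z_n$. We write $x^+=x\vee0$. The letters $c,C$ denote positive constants independent of $n$ and $z$, and $\lesssim,\asymp,\sim$ have their usual meanings.

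## 2. Main results

We use the following assumptions.

- **(A)** The function $g$ has bounded variation. The innovations have a density $f_\epsilon$, and $f_\epsilon,f_\epsilon'$ are bounded.
- **(B)** The coefficients are $a_k=k^{-\beta}$. The function $\mathbb P(|\epsilon_0|>x)$ is regularly varying with index $-q$, and $\mathbb P(\pm\epsilon_0>x)/\mathbb P(|\epsilon_0|>x)\to p_\pm>0$.

Put
$$h^*=\sup_wh(w)\ge0,\qquad \alpha=q\beta,\qquad H(x)=\mathbb P(|\epsilon_0|>x^\beta).$$
Thus $H$ is regularly varying with index $-\alpha$. Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu\{\pm y>x\}=p_\pm x^{-q}$. Write $a(s)=s^{-\beta}$ for $s>0$ and $a(s)=0$ for $s\le0$.

**Remark 1** *With $\beta>1$ and $\alpha>2$, these assumptions contain the setting of Theorem 14 of Chen and Wu (2018). In this case we require neither symmetry nor a finite variance.*

### 2.1 A sub-Gaussian inequality

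Our first result holds for arbitrary coefficients. Let
$$V_n=n+\sum_{j<n}\mathbb E\Big[\sum_{i=1\vee(j+1)}^n(1\wedge|a_{i-j}\epsilon_0|)\Big]^2 .$$

**Theorem 2** *Assume (A). There are constants $c,C$, depending only on the variation of $g$ and on $\sup f_\epsilon$, such that for all $n$ and $z>0$,*
$$\mathbb P(S_n>nh^*+z)\le C\exp(-cz^2/V_n).$$

Suppose $a_k=O(k^{-\beta})$. Then $V_n=O(n)$ if $\beta>1$ and $\mathbb E|\epsilon_0|^{2/\beta}<\infty$. Also $V_n=O(n^{3-2\beta})$ if $1/2<\beta<1$ and $\mathbb E\epsilon_0^2<\infty$.

### 2.2 Short-range dependent linear processes

Let $\beta>1$ and $J_\pm(t)=\int_0^th(\pm s^{-\beta})\,ds$. Define
$$C_1=\sum_\pm p_\pm(L_\pm^+)^\alpha,$$
$$C_2=\frac\alpha{\alpha-1}\sum_\pm p_\pm\int_0^\infty\Big\{[J_\pm(t)^+]^{\alpha-1}+[(L_\pm-J_\pm(t))^+]^{\alpha-1}\Big\}dt\in[0,\infty].$$
We have $C_2=0$ exactly when
$$L_\pm\le J_\pm(t)\le0\quad\text{for all }t\ge0.\tag{3}$$
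Condition (3) forces $C_1=0$ and $h'(0)=0$.

The effect of two shocks at distance $u$ is
$$\Phi(y,y',u)=\int_0^\infty h\big(ya(s)+y'a(s-u)\big)\,ds .$$
Under (3), put
$$C_3=\int_0^\infty(\nu\otimes\nu)\{(y,y'):\Phi(y,y',u)>1\}\,du.$$
We shall show that this integral is finite. If (3) fails, put $C_3=0$. Finally, let
$$\Pi_n(z)=\sum_{j<n}\mathbb P\Big(\sum_{i=1}^nh\big(a(i-j)\epsilon_0\big)>z\Big),\qquad T_n(z)=\Pi_n(z)+C_3\,nzH(z)^2 .$$
Each term of $\Pi_n$ involves a single random variable.

**Theorem 3** *Assume (A), (B), $\beta>1$, $\alpha>2$ and $h^*>0$. Suppose that $h$ vanishes identically on neither $(0,\infty)$ nor $(-\infty,0)$. If $n^{1/2+\delta}\le z\le(h^*-\delta)n$ for some $\delta>0$, then for every sufficiently small $\eta>0$,*
$$(1-o(1))\,T_n((1+\eta)z)\le\mathbb P(S_n>z)\le(1+o(1))\,T_n((1-\eta)z).$$

To evaluate this formula, define, for $u<1$ and $x\ge0$,
$$A(u)=\frac{(1-u)^{1-\beta}-|u|^{1-\beta}\mathbf 1_{u<0}}{1-\beta},\qquad Q(x)=\int_{-\infty}^1\nu\Big\{y:\int_0^1h(ya(s-u))\,ds>x\Big\}du .$$
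When $h'(0)\neq0$, let $\sigma$ be its sign and put $\bar p=p_{-\sigma}\mathbf 1\{L_{-\sigma}=0\}$. In one case we need a nondegeneracy condition.

- **(N)** $L_\pm<J_\pm(t)$ for all $t\ge0$, $h\le0$ near the origin, and $h\ne0$ almost everywhere.

**Theorem 4** *Assume (A), (B), $\beta>1$ and $\alpha>2$. In (a)–(e), let $z/\sqrt{n\log n}\to\infty$ and $z/n\to0$.*

*(a) If $C_1>0$, then $\mathbb P(S_n>z)\sim C_1nH(z)$.*

*(b) Suppose $C_1=0<C_2$, and either $h'(0)=0$ or $q(\beta-1)>1$. Then $C_2<\infty$ and*
$$\mathbb P(S_n>z)\sim C_2\,zH(z).$$

*(c) If $C_1=0$, $h'(0)\ne0$ and $q(\beta-1)<1$, then*
$$\mathbb P(S_n>z)\sim|h'(0)|^q\Big(p_\sigma\int_{-\infty}^0A^q+\bar p\int_0^1|A|^q\Big)\,n\,\mathbb P(|\epsilon_0|>zn^{\beta-1}).$$

*(d) If $C_1=0$, $h'(0)\ne0$ and $q(\beta-1)=1$, then*
$$\mathbb P(S_n>z)\sim(p_\sigma+\bar p)\Big(\frac{|h'(0)|}{\beta-1}\Big)^q\int_z^n\mathbb P(|\epsilon_0|>zt^{\beta-1})\,dt .$$

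*(e) Suppose $C_2=0<h^*$, (N) holds, and $z\ge n^{1/2+\delta}$ for some $\delta>0$. Then $0<Q(0)<\infty$ and*
$$\mathbb P(S_n>z)\sim C_3\,nzH(z)^2+Q(0)\,nH(n).$$

*(f) If $z/n\to x\in(0,h^*)$, then $\mathbb P(S_n>z)\asymp nH(n)$. If $Q$ is continuous at $x$, then $\mathbb P(S_n>z)\sim Q(x)nH(n)$.*

Parts (a)–(d) cover every $g$ with $C_2>0$. If $h$ is real analytic and $C_2=0<h^*$, then (N) can fail only through a tangency $J_\pm(t)=L_\pm$. Theorem 3 still applies to such functions, but we do not evaluate $\Pi_n$ for them.

Part (a) contains Theorem 14 of Chen and Wu (2018), on a wider range of $z$. The order in (c) is that of their bound for *long-range* dependence, although the coefficients here are summable.

In (e) with $C_3>0$, two shocks dominate up to $z=n^{\alpha/(2\alpha-1)+o(1)}$. After that the tail is asymptotically constant in $z$ as long as $z=o(n)$. On this plateau, $\mathbb P(S_n>nx\mid S_n>z)\to Q(x)/Q(0)$ at continuity points $x\in(0,h^*)$. A moderate deviation, when it occurs, is therefore of order $n$.

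Theorems 2 and 4(f) give the following characterization.

**Corollary 5** *Assume (A), (B), $\beta>1$ and $\alpha>2$. There are $c,C$ with $\mathbb P(S_n>z)\le Ce^{-cz^2/n}$ for all $n$ and $z>0$ if and only if $\mathbb Eg(X_0+w)\le\mathbb Eg(X_0)$ for every $w$.*

Section 3 gives examples for (a)–(d). The two-shock regime also occurs.

**Proposition 6** *Let the process be as in Theorem 4. Suppose that $\epsilon_0$ is symmetric and its characteristic function has no zeros, as for a Student law. Then some $g$ of bounded variation satisfies $C_2=0<h^*$, (N) and $C_3>0$.*

### 2.3 Long-range dependent linear processes

**Theorem 7** *Assume (A), (B), $1/2<\beta<1$, $q>2$ and $\mathbb E\epsilon_0=0$. Let $z/(n^{3/2-\beta}\sqrt{\log n})\to\infty$ and $z/n\to0$.*

*(a) If $h'(0)\ne0$, then*
$$\mathbb P(S_n>z)\sim p_\sigma|h'(0)|^q\Big(\int_{-\infty}^1A^q\Big)\,n\,\mathbb P(|\epsilon_0|>zn^{\beta-1}).$$

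*(b) If $h'(0)=0$, then $L_\pm$ are finite and $\mathbb P(S_n>z)=(C_1+o(1))\,nH(z)$.*

Part (a) shows that the exponents in the long-range bound $n^{1+(1-\beta)q}/z^q$ of Chen and Wu (2018) are attained. Part (b) shows that the short-range order occurs under long-range dependence too. We do not refine (b) when $C_1=0$.

## 3. Kernel density estimation

Let $\hat f_n(t)=n^{-1}\sum_{i=1}^nK(t-X_i)$, where $K$ is a bounded symmetric unimodal density. The bandwidth is fixed and absorbed into $K$. Taking $g=K(t-\cdot)$ gives $S_n=n[\hat f_n(t)-\mathbb E\hat f_n(t)]$. A uniform kernel gives the count in a histogram cell.

**Corollary 8** *Let the process be as in Theorem 4, with $f_\epsilon$ symmetric and strictly decreasing on $(0,\infty)$. Let $z/\sqrt{n\log n}\to\infty$ and $z/n\to0$.*

*(i) For every $t$, $\mathbb P(S_n<-z)\asymp nH(z)$.*

*(ii) For all sufficiently large $|t|$, $\mathbb P(S_n>z)\asymp nH(z)$.*

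*(iii) For all sufficiently small $|t|>0$, the upper tail is given by Theorem 4(b), (c) or (d), according as $q(\beta-1)$ is greater than, less than or equal to one.*

*(iv) For $t=0$, $\mathbb P(S_n>z)\le Ce^{-cz^2/n}$.*

One estimator thus has three different kinds of upper tail, depending on the point at which it is evaluated.

## 4. Empirical risk minimization

Consider two decision rules with losses $g_0(X_i)$ and $g_1(X_i)$, where $g_0,g_1$ have bounded variation. Let $R_k(w)=\mathbb Eg_k(X_0+w)$ be the risk of rule $k$ when the data are shifted by $w$. Suppose $R_0(0)<R_1(0)$.

**Corollary 9** *Let the process be as in Theorem 4. The probability that empirical risk minimization selects rule 1 is at most $Ce^{-cn}$ if $\sup_w[R_0(w)-R_1(w)]<0$. It is of exact order $nH(n)$ if this supremum is positive.*

Heavy tails therefore leave the error probability exponentially small when the better rule keeps a margin under every shift of the data.

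## 5. Proofs

The argument has two stages. We first show that $S_n$ is determined, up to $o(z)$, by a bounded number of shocks. We then count the configurations of shocks that produce a deviation.

Write $Y_i=X_i-\epsilon_i$. Let $\xi_{ij}=a_{i-j}\epsilon_j$ for $j<i$ and $\xi_{ij}=0$ otherwise, and put $m_{ij}=1\wedge|\xi_{ij}|$. For distinct $j,k<n$ define
$$I_j=\sum_{i=1}^nm_{ij},\qquad I_{jk}=\sum_{i=1}^nm_{ij}m_{ik},\qquad \mu_j=\sum_{i=1}^nm_{ij}^2,$$
$$\Psi_j=\sum_{i=1}^nh(\xi_{ij}),\qquad\Psi_{jk}=\sum_{i=1}^nh(\xi_{ij}+\xi_{ik}),\qquad U_{jk}=\Psi_{jk}-\Psi_j^+-\Psi_k^+ .$$
Under (B), $\Pi_n(x)=\sum_j\mathbb P(\Psi_j>x)$. We also set $\Theta_n(x)=\sum_{j<k}\mathbb P(U_{jk}>x)$ and $\ell_j=|\epsilon_j|^{1/\beta}$.

### 5.1 Some useful lemmas

We use three standard facts. The first two are in Bingham, Goldie and Teugels (1987), and the third is due to Freedman (1975).

- *Karamata's theorem.* For $0\le p<\alpha$, $\mathbb E[\ell_0^p\mathbf 1_{\ell_0>x}]\lesssim x^pH(x)$ as $x\to\infty$.
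- *Potter's bound.* For $\delta>0$, $\mathbb P(|\epsilon_0|>\lambda x)\le2\max(\lambda^{-q-\delta},\lambda^{-q+\delta})\mathbb P(|\epsilon_0|>x)$ once $x$ and $\lambda x$ are large.
- *Freedman's inequality.* A sum of martingale differences bounded by $b$, with total conditional variance at most $V$, exceeds $x$ in modulus with probability at most $2\exp\{-x^2/(2V+2bx)\}$.

Let $G(x)=\mathbb Eg(\epsilon_0+x)$. Then $G'(x)=\int f_\epsilon(t-x)\,dg(t)$, so $G,G',G''$ are bounded. The same holds for $h(w)=\mathbb E[G(Y_0+w)-G(Y_0)]$, which also has bounded variation. Consequently
$$|G(v+w)-G(v)|\le C(1\wedge|w|),\qquad|h(v+w)-h(v)-h(w)|\le C(1\wedge|v|)(1\wedge|w|).\tag{4}$$
In particular,
$$|\Psi_j|\le CI_j,\qquad U_{jk}\le|\Psi_{jk}-\Psi_j-\Psi_k|\le CI_{jk},\qquad I_{jk}\le I_j\wedge I_k.\tag{5}$$

For $b>0$, let $\mathcal B=\{j:I_j>b\}$ and $N=|\mathcal B|$. Put
$$w_i=\sum_{j\in\mathcal B}\xi_{ij},\qquad W=\sum_{i=1}^nh(w_i),\qquad\Delta_b=\sum_j\mathbb E[I_j\mathbf 1_{I_j>b}].$$
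The count $N$ is a sum of independent indicators, and $\mathbb EN\le\Delta_b/b\le V_n/b^2$.

**Lemma 10** *Assume (A) and $V_n<\infty$. For all $b,x>0$,*
$$\mathbb P\big(|S_n-W|>x+C(bN+\Delta_b)\big)\le4\exp\{-cx^2/(V_n+bx)\}.$$

**Proof** We may assume $\mathbb Eg(X_0)=0$. The variables $g(X_i)-G(Y_i)$ are bounded martingale differences. By Azuma's inequality, their sum exceeds $x/2$ in modulus with probability at most $2e^{-cx^2/n}$.

For $j\notin\mathcal B$, set $\tilde\epsilon_j=\epsilon_j$. For $j\in\mathcal B$, draw $\tilde\epsilon_j$ afresh from the law of $\epsilon_j$ given $I_j\le b$, taking zero if that event is null. The $\tilde\epsilon_j$ are independent of each other and of $\mathcal G=\sigma(\epsilon_j\mathbf 1_{j\in\mathcal B},\,j<n)$. Define $\tilde Y_i,\tilde I_j$ from them, so that $\tilde I_j\le b\wedge I_j$.

By (4),
$$\Big|\sum_iG(Y_i)-\sum_iG(w_i+\tilde Y_i)\Big|\le CbN.$$
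For any deterministic numbers $v_i$,
$$\Big|\sum_i\big[\mathbb EG(v_i+\tilde Y_i)-h(v_i)\big]\Big|\le C\,\mathbb E\sum_{j\in\mathcal B}(I_j+\tilde I_j)\le2C\Delta_b .$$
Hence the conditional mean of $\sum_iG(w_i+\tilde Y_i)$ given $\mathcal G$ is within $2C\Delta_b$ of $W$.

Condition on $\mathcal G$ and reveal $\tilde\epsilon_{n-1},\tilde\epsilon_{n-2},\dots$ in turn. The martingale difference belonging to $j$ is bounded by $C(\tilde I_j+\mathbb E\tilde I_j)\le2Cb$. The conditional variances sum to at most a constant times $V_n$. Freedman's inequality completes the proof. ∎

**Lemma 11** *Assume (A) and (B). Let $z/\sqrt{V_n\log n}\to\infty$ and $b=z/\log^2n$, and suppose $\Delta_b/b=O(n^{-c})$. There is a fixed $M$ such that, outside an event of probability $o(nH(n))$, we have $N\le M$ and $S_n=W+o(z)$, with a deterministic bound on the error. Moreover, for $\eta>0$,*
$$\mathbb P(S_n>z)\ge(1-o(1))(\Pi_n+\Theta_n)((1+\eta)z)-o(nH(n)).\tag{6}$$

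**Proof** Since $\mathbb P(N\ge M)\le(\mathbb EN)^M$, a large $M$ gives the first claim. Choose $x=o(z)$ with $x/\sqrt{V_n\log n}\to\infty$ and $x/(b\log n)\to\infty$. Lemma 10 then gives the second claim.

Consider the disjoint events
$$\{\mathcal B=\{j\},\ \Psi_j>(1+\eta)z\},\qquad\{\mathcal B=\{j,k\},\ U_{jk}>(1+\eta)z\}.$$
On each of them $W>(1+\eta)z$. By (5), for large $n$ the stated inequality already puts the indices concerned in $\mathcal B$. Independently, no other index is in $\mathcal B$ with probability at least $1-\mathbb EN$. This proves (6). ∎

We shall also replace sums by integrals. The error in doing so is at most the variation of the integrand. The function $s\mapsto ya(s)+y'a(s-u)$ is monotone on each of at most three intervals that partition $(0,\infty)$. Since $h$ has bounded variation, the error is $O(1)$ uniformly over one or two shocks. In particular,
$$\Psi_j=\int_{(-j)^+}^{n-j}h(\epsilon_js^{-\beta})\,ds+O(1).\tag{7}$$

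### 5.2 Proof of Theorem 2

We may assume $V_n<\infty$. Always $W\le nh^*$. Apply Lemma 10 with $x=z/3$ and $b=DV_n/z$. For a large constant $D$, we have $C\Delta_b\le z/3$. Since $\mathbb EN\le z/(Db)$, we also have
$$\mathbb P(CbN>z/3)\le\exp\{(e-1)\mathbb EN-z/(3Cb)\}\le\exp\{-z/(6Cb)\}.$$
This bound and the one in Lemma 10 have the required form. ∎

### 5.3 The contribution of one shock

**Lemma 12** *Theorem 4(a)–(d) and (f) hold with $\Pi_n(z)$ in place of $\mathbb P(S_n>z)$. In case (e), $0<Q(0)<\infty$ and $\Pi_n(z)\sim Q(0)nH(n)$. Under (3), $\Pi_n(x)^2=o(nH(n))$ for $x\ge\sqrt n$.*

**Proof** Let $r=2$ if $h'(0)=0$, and $r=1$ otherwise. Then $|h(w)|\le C(1\wedge|w|^r)$. By (7), $\Psi_j>z$ always requires $|\epsilon_j|\ge cz^\beta$. For $j=-t<0$ it requires
$$|\epsilon_j|\ge cz^\beta\Big(1\vee\frac{t\wedge n}{z}\Big)^{\beta-1/r}\Big(1\vee\frac tn\Big)^\beta.\tag{8}$$
For $j=n-t$ with $1\le t\le n$, we have
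$$\Psi_j=\ell_jL_{\operatorname{sgn}\epsilon_j}-\int_t^\infty h(\epsilon_js^{-\beta})\,ds+O(1).\tag{9}$$
Thus (8) is necessary for these indices too when $C_1=0$.

In each case below, we rescale the position and size of the shock. By (B), the normalized measure of these two coordinates converges vaguely to $du\otimes\nu$. It then suffices to identify the limiting event, check that its boundary is null, and control the region outside compact sets by (8) and Potter's bound.

*Case (a).* Write $\epsilon_j=z^\beta y$. Uniformly for $0\le j\le n-\sqrt{nz}$ and bounded $y$, we have $\Psi_j/z\to L_{\operatorname{sgn}y}|y|^{1/\beta}$. Each such index contributes $(C_1+o(1))H(z)$. The indices within $\sqrt{nz}$ of $0$ or $n$ contribute $O(\sqrt{nz}H(z))$ in total. By (8), those below $-\sqrt{nz}$ contribute $o(nH(z))$. Hence
$$\Pi_n(z)=(C_1+o(1))nH(z),\tag{10}$$
whether or not $C_1>0$.

*Case (b).* Here $q(\beta-1/r)>1$. For $r=2$, this follows from $\alpha>2$ and $\beta>1$. By (8), the indices $n-t$ and $-t$ contribute $O(H(z)(1\vee t/z)^{-1-c})$. With $t=zu$ and $\epsilon_j=z^\beta y$, their values of $\Psi_j/z$ converge locally uniformly to
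$$\int_0^uh(ys^{-\beta})\,ds\qquad\text{and}\qquad\int_u^\infty h(ys^{-\beta})\,ds,$$
respectively. Both limits are multiplied by $\lambda$ under $(u,y)\mapsto(\lambda u,\lambda^\beta y)$. Their positive level sets therefore have proportional measures, and so are null by σ-finiteness.

It follows that $\Pi_n(z)/(zH(z))$ converges to the sum of the measures of the two sets on which these integrals exceed one, and that this sum is finite. To compute it, substitute $y=\pm\ell^\beta$ and $u=\ell t$. The identity
$$\int_0^\infty\alpha\ell^{-\alpha}\mathbf 1_{\ell v>1}\,d\ell=\frac\alpha{\alpha-1}(v^+)^{\alpha-1}$$
shows that the sum equals $C_2$.

*Case (c).* Write $j=nu$ and $\epsilon_j=zn^{\beta-1}y$. For $u<0$, the argument of $h$ in (7) is $O(z/n)$ on compact sets, so $\Psi_j/z\to h'(0)yA(u)$. For $0<u<1$, use (9) and $\ell_j/z\to\infty$. The limit is again $h'(0)yA(u)$ if $L_{\operatorname{sgn}y}=0$, and is $-\infty$ otherwise.

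By (8), the probability for index $-t$ or $n-t$, divided by $\mathbb P(|\epsilon_0|>zn^{\beta-1})$, is $O((t/n)^{-(\beta-1)(q+\delta)})$ when $t\le n$. For index $-t$ with $t>n$, it is $O((t/n)^{-\beta(q-\delta)})$. These bounds are integrable for small $\delta$. Integration gives the stated constant.

*Case (d).* Put $\rho(t)=\mathbb P(|\epsilon_0|>zt^{\beta-1})$. Whenever $t/z\to\infty$ and $t/n\to0$, the same linearization gives
$$\mathbb P(\Psi_{-t}>z)+\mathbb P(\Psi_{n-t}>z)\sim(p_\sigma+\bar p)\Big(\frac{|h'(0)|}{\beta-1}\Big)^q\rho(t).$$
For fixed $D$, the ranges $t\le Dz$ and $t\ge n/D$ contribute $O(z\rho(z)+n\rho(n))$, by (8). This is $o(\int_z^n\rho)$, because for every $D>1$,
$$\int_z^{Dz}\rho\sim z\rho(z)\log D,\qquad\int_{n/D}^n\rho\sim n\rho(n)\log D.$$

*Case (f).* With $j=nu$ and $\epsilon_j=n^\beta y$, (7) reads
$$\Psi_j/n=\int_0^1h(ya(s-u))\,ds+O(1/n).\tag{11}$$
By (8), only $|y|\ge c(1\vee|u|)^\beta$ matters. This gives $Q(x)<\infty$ and convergence at continuity points. If $h(w)>x$, the integral in (11) exceeds $x$ near $y=w|u|^\beta$ when $u$ is sufficiently negative. Thus $Q(x)>0$ for $0\le x<h^*$. Monotonicity gives the order at all remaining $x$.

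*Case (e).* By (3), $\Psi_j\le C$ for $j\ge0$. For $j<0$, the integral in (7) is $\ell_j[J_\pm(t_2)-J_\pm(t_1)]$, where $t_1=-j/\ell_j$ and $t_2=(n-j)/\ell_j$. By (N), $J_\pm$ is nonincreasing beyond some $t_0$, and $\min_{[0,t_0]}J_\pm>L_\pm$. Positivity therefore forces first $t_1<t_0$ and then $t_2\le C$.

In the coordinates of (11), this means $|y|\ge c(1+|u|)^\beta$. We obtain $Q(0)<\infty$ and the required control outside compact sets. Since $J_\pm'\neq0$ almost everywhere, every level set of $J_\pm$ is null. Hence, within $u<0$, the zero set of the integral in (11) is null. As $z/n\to0$, it follows that $\Pi_n(z)\sim Q(0)nH(n)$.

*The last claim.* Under (3), $\Psi_j\le C$ for $j\ge0$. Since $\int_t^\infty h(ys^{-\beta})ds\le0$ and $r=2$, considering $t\le n$ and $t>n$ separately gives
$$\Psi_{-t}\le C+C\epsilon_{-t}^2\,n(n+t)^{-2\beta}.$$
Markov's inequality with a moment just below $q$ yields $\Pi_n(x)\le n^{1-\alpha+q/4+o(1)}$. The claim follows from $q/2<\alpha/2<\alpha-1$. ∎

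### 5.4 The contribution of several shocks

Assume (A), (B), $\beta>1$ and $\alpha>2$. With $\kappa=\beta/(\beta-1)$, we have $\sum_{k\ge1}(1\wedge k^{-\beta}|y|)\le\kappa|y|^{1/\beta}$. Thus, for every nonnegative function $\phi$,
$$I_j\le\kappa\ell_j,\qquad\sum_j\mathbb E[m_{ij}\phi(\ell_j)]\le\kappa\,\mathbb E[\ell_0\phi(\ell_0)].\tag{12}$$
The event $I_{jk}>x$ requires $I_j>x$ and $\ell_k>x/\kappa$. Markov's inequality, (12) and Karamata's theorem therefore give
$$\Delta_x\lesssim nxH(x),\qquad\sum_{k\ne j}\mathbb P(I_{jk}>x\mid\epsilon_j)\lesssim I_j\mathbf 1_{I_j>x}H(x).\tag{13}$$
In particular,
$$\sum_{j<k}\mathbb P(I_{jk}>x)\lesssim nxH(x)^2,\qquad\Theta_n(x)\lesssim nxH(x)^2.\tag{14}$$

**Lemma 13** *If $b\ge\sqrt n/\log^2n$, the probability that two different pairs satisfy $I_{jk}>b$ is $o(nH(n))$.*

**Proof** For pairs with a common index $j$, condition on $\epsilon_j$. By (12) and (13), their total contribution is at most
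$$CH(b)^2\sum_j\mathbb E[I_j^2\mathbf 1_{I_j>b}]\lesssim nb^2H(b)^3.$$
Disjoint pairs contribute $O(n^2b^2H(b)^4)$, which is smaller because $nH(b)\to0$. Finally, $nb^2H(b)^3\le n^{2-3\alpha/2+o(1)}$, and $2-3\alpha/2<1-\alpha$. ∎

**Lemma 14** *Assume (3), and let $x\to\infty$ with $x/n\to0$.*

*(i) We have $C_3<\infty$ and $\Theta_n(x)=(C_3+o(1))nxH(x)^2$. Pairs with a negative index contribute $o(nxH(x)^2)$.*

*(ii) If $C_3=0$ and $L_\pm<0$, then $\Theta_n(x)=O(x^{-2p})$ for every $p\in(1,\alpha-1)$.*

**Proof** (i) The event $U_{jk}>x$ forces $I_{jk}>cx$, and hence $\ell_j\wedge\ell_k>cx/\kappa$. By (12) and (13), the part with $\ell_j\vee\ell_k>Dx$ contributes at most $(CD^{1-\alpha}+o(1))nxH(x)^2$.

On the remaining part, we use
$$I_{jk}\le\kappa\ell_k\Big(\frac{\ell_j}{k-j}\Big)^\beta\quad(j<k),\qquad I_j\le C\ell_j^\beta|j|^{1-\beta}\quad(j<0).$$
These bounds give $k-j\le D'x$ and $j\ge-D'x$, where $D'$ depends on $D$. The indices $j\notin[0,n-\sqrt{nx}]$ thus contribute $o(nxH(x)^2)$. For all other $j$, we have $\Psi_j^+,\Psi_k^+\le C$ and, uniformly,
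$$U_{jk}/x=\Phi\big(\epsilon_j/x^\beta,\ \epsilon_k/x^\beta,\ (k-j)/x\big)+o(1).$$

The function $\Phi$ is continuous, and $\Phi(\lambda^\beta y,\lambda^\beta y',\lambda u)=\lambda\Phi(y,y',u)$. Its positive level sets are therefore null. The same bounds, applied to integrals, show that $\{\Phi>1,\ |y|\vee|y'|\le D^\beta\}$ is relatively compact in $(\mathbb R\setminus\{0\})^2\times[0,\infty)$. Vague convergence, followed by $D\to\infty$, gives the asymptotic formula. Finiteness of $C_3$ follows from (14).

(ii) By continuity and scaling, $C_3=0$ means that $\Phi\le0$ everywhere. Put $d_j=|j|\wedge(n-j)$ and fix a large $D$. By (13), the pairs in which some index has $d_j\le D\ell_j$ contribute at most
$$CH(x)\sum_j\mathbb E[\ell_j\mathbf 1\{\ell_j>cx,\ d_j\le D\ell_j\}]\lesssim H(x)\,\mathbb E[\ell_0^2\mathbf 1_{\ell_0>cx}]\lesssim x^2H(x)^2.$$

Now suppose $U_{jk}>x$, $d_j>D\ell_j$ and $d_k>D\ell_k$. Since $L_\pm<0$, a positive index $k$ of this kind satisfies $\Psi_k\le-c_0\ell_k$, where $c_0>0$ does not depend on the large constant $D$. There are three possibilities.

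*If $j<0<k$,* then $m_{ij}\le D^{-\beta}$ throughout the sample. By (5),
$$\Psi_{jk}\le\Psi_j-c_0\ell_k+CD^{-\beta}\ell_k\le\Psi_j.$$
This contradicts $U_{jk}>x$.

*If $0<j<k$,* put $\ell=\ell_j\vee\ell_k$. From $\Psi_{jk}>0$ and (5), we get $I_{jk}\ge c\ell$. From $\Phi\le0$ and $|h(w)|\le Cw^2$, we get
$$x<\Psi_{jk}\le C+C\ell^{2\beta}(n-k)^{1-2\beta}.$$
Hence $n-k\le C\ell(\ell/x)^{1/(2\beta-1)}\le C\ell^2/x$. For $\ell\in(t,2t]$, there are $O(t^2/x)$ choices of $k$. By (13), each contributes $O(tH(t)^2)$. Summation over dyadic $t\ge cx$ gives $O(x^2H(x)^2)$.

*If $j<k<0$,* use $I_{jk}^2\le\mu_j\mu_k$ and $\mu_j\le C\min(\ell_j,\ell_j^{2\beta}|j|^{1-2\beta})$. The latter bound gives $\sum_{j<0}\mathbb E\mu_j^p\le C\mathbb E\ell_0^{p+1}<\infty$. By independence and Markov's inequality, these pairs contribute $O(x^{-2p})$.

Since $x^2H(x)^2=O(x^{-2p})$, the proof is complete. ∎

### 5.5 Proofs of Theorems 3 and 4

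Take $b=z/\log^2n$. By (12) and (13), $V_n\asymp n$ and $\Delta_b/b\lesssim nH(b)=O(n^{-c})$. Lemmas 11 and 13 therefore apply.

Outside their exceptional events, at most one pair has $I_{jk}>b$. Remove from $W$, one at a time, the shocks that do not belong to that pair. By (4), removing $j$ changes $W$ by $\Psi_j+O(Mb)$. Thus
$$S_n\le\sum_{j\in\mathcal B}\Psi_j^++U^++o(z),$$
where $U=U_{jk}$ for that pair, and $U=0$ if there is none.

If $S_n>z$, then either one of these terms exceeds $(1-\eta)z$, or two of them exceed $x=\eta z/(2M)$. By independence,
$$\mathbb P(S_n>z)\le(\Pi_n+\Theta_n)((1-\eta)z)+\Pi_n(x)^2+\Pi_n(x)\Theta_n(x)+\Theta_n'(x)+o(nH(n)),\tag{15}$$
where
$$\Theta'_n(x)=\sum_{j<k}\mathbb P(U_{jk}>x,\ \Psi_j\vee\Psi_k>x)\le\Theta_n(x).$$
We have $\Pi_n(x)\lesssim nH(z)\to0$. Case (f) of Lemma 12 and monotonicity give $\Pi_n((1+\eta)z)\gtrsim nH(n)$ for small $\eta$. Passing to subsequences, we need only consider three situations.

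*Suppose $z/n$ has a positive limit.* Then $\Pi_n(x)^2$, $\Theta_n(x)$ and $nzH(z)^2$ are all $O(n^2H(n)^2)=o(nH(n))$. Inequalities (6) and (15), together with Lemma 12, give Theorem 3 and Theorem 4(f).

*Suppose $z/n\to0$ and $C_2>0$.* One of (a)–(d) applies. Each of the four expressions is at least $czH(z)$; for (c), this follows from Potter's bound. Replacing $z$ by $\lambda z$ multiplies each asymptotically by a power of $\lambda$. Hence $\Pi_n(x)^2=o(\Pi_n(z))$. By (14), $\Theta_n(x)=o(zH(z))$. Theorem 3 follows from (6) and (15). Letting $\eta\downarrow0$ gives Theorem 4(a)–(d).

*Suppose $z/n\to0$, $C_2=0$ and $z\ge n^{1/2+\delta}$.* By Lemma 12, $\Pi_n(x)^2=o(nH(n))$. Also $L_\pm<0$, since otherwise (3) would force $h$ to vanish on a half-line.

If $C_3=0$, Lemma 14(ii) with $p$ close to $\alpha-1$ gives $\Theta_n(x)=o(nH(n))$. If $C_3>0$, note that $\Psi_j>x$ requires $j<0$. Lemma 14(i) then shows that $\Theta'_n(x)$ and $\Pi_n(x)\Theta_n(x)$ are $o(nzH(z)^2)$, and it evaluates $\Theta_n((1\pm\eta)z)$. In both cases (6) and (15) give Theorem 3. Theorem 4(e) follows from Lemma 12. ∎

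### 5.6 Proof of Theorem 7

Now $I_j\le C|\epsilon_j|\,n(n+|j|)^{-\beta}$, so $V_n\lesssim n^{3-2\beta}$. Put $\pi(x)=n\mathbb P(|\epsilon_0|>xn^{\beta-1})$ and $b=z/\log^2n$. Karamata's theorem and Potter's bound give $\Delta_b/b\lesssim\pi(b)$. This is $O(n^{-c})$ because $q>2$, so Lemma 11 applies.

(a) The ratio $\pi(b)/\pi(z)$ is bounded by a power of $\log n$. Hence $\mathbb P(N\ge2)\lesssim\pi(b)^2=o(\pi(z))$. Also $nH(n)\le\pi(z)$. Up to $o(\pi(z))$, the probability $\mathbb P(S_n>z)$ therefore lies between $(1-o(1))\Pi_n((1+\eta)z)$ and $\Pi_n((1-\eta)z)$.

With $j=nu$ and $\epsilon_j=zn^{\beta-1}y$, dominated convergence in (7) gives $\Psi_j/z\to h'(0)yA(u)$, locally uniformly. The event $\Psi_j>z$ requires $|y|\ge c(1+|u|)^\beta$. Since $q\beta>1$, we may integrate as in Lemma 12. Letting $\eta\downarrow0$ proves (a).

(b) Here $|h(w)|\le C(1\wedge w^2)$ and $2\beta>1$. Thus $L_\pm$ are finite, and the proofs of (8) and (10) apply with $r=2$. Also $nH(z)\to0$, because $q\beta(3/2-\beta)>1$.

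We have $\mu_j\le C\ell_j$ for all $j$, and $\mu_j\le n\epsilon_j^2|j|^{-2\beta}$ for $j<-n$. Hence $\sum_j\mathbb P(\mu_j>x)\lesssim nH(x)$ for large $x\le n$. Since $I_{jk}^2\le\mu_j\mu_k$, for fixed $\theta,D>0$,
$$\mathbb P\Big(\max_{j<k}I_{jk}>\theta z\Big)\lesssim nH(Dz)+[nH(\theta^2z/D)]^2.$$
As $D$ is arbitrary, this probability is $o(nH(z))$. Outside this event and the exceptional event of Lemma 11, (4) gives $W\le\sum_{j\in\mathcal B}\Psi_j^++CM^2\theta z$. For small $\theta$, the argument for (15) yields
$$\mathbb P(S_n>z)\le\Pi_n((1-\eta)z)+\Pi_n(\eta z/(2M))^2+o(nH(z)).$$
Combining this with (6) and (10) proves (b). ∎

### 5.7 Proofs of Proposition 6 and Corollaries 8 and 9

**Proof of Proposition 6** We first choose a suitable shape for $h$, and then find a $g$ that produces it.

Let $\chi$ be smooth and supported on $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. For small $\delta$, put
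$$h_0(w)=e^{-w^2}-1+\delta^{-3/4}\chi\big((|w|-1)/\delta\big).$$
Along $w=s^{-\beta}$, the last term is supported on $1/2\le s\le2$ and has integral $O(\delta^{1/4})$. For small $\delta$, every interval $E$ of the form $(0,t)$ or $(t,\infty)$ therefore satisfies
$$\int_Eh_0(\pm s^{-\beta})\,ds\le-\frac14\int_E(1\wedge s^{-2\beta})\,ds.$$

Next take $y>-y'>0$. On $(1,\infty)$, the function $ya(s)+y'a(s-1)$ has a positive maximum. Multiply $y,y'$ by a common factor so that this maximum is one. Its derivative vanishes there, so the function stays within $\delta/2$ of one on an interval of length $c\sqrt\delta$. The value of $\Phi(y,y',1)$ computed from $h_0$ is thus at least $c\delta^{-1/4}-C$, which is positive for small $\delta$.

Fix such a $\delta$. If $|h-h_0|\le\varepsilon(1\wedge w^2)$ with $\varepsilon$ small, then $h$ satisfies (3), the first two conditions in (N), $h^*>0$ and $C_3>0$.

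The function $1+h_0$ is an even Schwartz function. Approximate it, uniformly together with two derivatives, by a real even $\varphi$ whose Fourier transform is smooth and compactly supported. Then $h=\varphi-\varphi(0)$ is as close to $h_0$ as required. It is analytic and nonconstant, so (N) holds.

The characteristic function $\phi_X$ of $X_0$ is a convergent product of nonzero factors whose tails tend to one, so it has no zeros. Wiener's lemma states that a Fourier transform of an integrable function, if nonzero on a compact set, has a reciprocal there that is again such a transform (Rudin, 1962). We obtain a real $\psi\in L^1$ with $\hat\psi\phi_X=1$ on the support of $\hat\varphi$. The function $g=\varphi*\psi$ has an integrable derivative, and $\mathbb Eg(X_0+w)=\varphi(w)$. ∎

**Proof of Corollary 8** Put $\bar f(t)=\mathbb E\hat f_n(t)$, so that $h(w)=\bar f(t-w)-\bar f(t)$. Symmetric unimodal laws are mixtures of centered uniform laws, and are closed under convolution and weak limits (Dharmadhikari and Joag-Dev, 1988). Hence, for some positive random variable $v$,
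$$\bar f'(t)=\mathbb E\,\frac{f_\epsilon(t+v)-f_\epsilon(t-v)}{2v}<0\qquad(t>0).$$

By symmetry, take $t\ge0$. Then $L_-<0$, and Theorem 4(a) applied to $-g$ gives (i). At $t=0$ we have $h^*=0$, so Theorem 2 gives (iv).

Both $L_\pm$ are continuous in $t$ and negative at $t=0$. Also $h'(0)=-\bar f'(t)\ne0$ for $t>0$. This gives (iii).

For (ii), write
$$L_+=\frac1\beta\int_0^\infty[\bar f(t-w)-\bar f(t)]\,w^{-1-1/\beta}dw .$$
The integrand is nonnegative on $(0,2t)$. Using the intervals $(t-1,t+1)$ and $(2t,\infty)$, we get $L_+\ge ct^{-1-1/\beta}-C\bar f(t)t^{-1/\beta}$ for large $t$. Since $\bar f$ is decreasing and integrable on $(0,\infty)$, $t\bar f(t)\to0$. Thus $L_+>0$ for large $t$, and Theorem 4(a) applies. ∎

**Proof of Corollary 9** Take $g=g_0-g_1$ and $x=R_1(0)-R_0(0)$. Rule 1 is selected if $S_n>nx$, and only if $S_n\ge nx$. Since $h^*=x+\sup_w[R_0(w)-R_1(w)]$, the two claims follow from Theorems 2 and 4(f). ∎
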